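# Convergence of Tokens in Self-Attention from a Single Dissipation Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Pham et al. that all tokens in continuous-time self-attention converge to zero when the query-key matrix $W$ is positive definite and $A=W(V^\top)^{-1}$ is negative definite. Comparing attention with uniform attention expresses the decay rate of the total squared token norm as a sum of nonnegative terms, which vanish together only at the origin. This one identity replaces the three intermediate results of the earlier proof. It does not need $W$ to be symmetric, and it leads to the sharp decay order $t^{-1/2}$. We also show that symmetry of either $A$ or $W$ is enough, whereas convergence can fail when neither is symmetric.

## 1 Introduction

When depth is treated as time, the tokens of a Transformer [9] become a system of interacting particles [3, 8]. A basic question is which parameters drive these particles to the origin. Geshkovski et al. [3, Section 8.2] showed that this happens for $W=I_D$ and $V=-I_D$. Pham et al. [7, Theorem 3.4] adapted their method to all parameters with $A\prec0$ and $W\succ0$. We take this convergence theorem as the main theorem of [7].

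The argument of [3, 7], which is the only earlier one we know, has three stages. A scalar differential inequality shows that the tokens are bounded. An exponential interaction energy then shows that the velocities are square integrable and tend to zero. Finally, an auxiliary convex function classifies the equilibria. We show that none of these stages is needed.

Further discussion of the literature, including the origin of each tool, is in Appendix A.

### 1.1 Our Contribution

1. We prove the convergence theorem by showing that *the sum of the squared $A$-norms of the tokens is a strict Lyapunov function*. The whole proof is Appendix B.2, and it uses no other result of this paper or of [3, 7].
2. We derive from the same identity *weaker symmetry assumptions and a decay rate*. We show that the rate is sharp and that symmetry cannot be dropped altogether.
3. We give brief proofs of the distance and divergence theorems, so that all three theorems in the main text of [7] are covered.

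**Organization.** Section 2 sets up the model. Section 3 states and explains the results, and Section 4 carries them over to positional encodings. Appendix B contains the proofs.

**Notations.** We use $\|\cdot\|$ for the Euclidean norm and its operator norm. For a square matrix $B$, put $\mathbf q_B(u)=u^\top Bu$ and $B_{\rm sym}=\frac12(B+B^\top)$. The relations $B\succ0$ and $B\prec0$ include symmetry of $B$, as they do in the proofs of [7]. For such a matrix, $\|u\|_B=|\mathbf q_B(u)|^{1/2}$ is a norm.

## 2 Background: Self-Attention in Continuous Time

Fix $W,V\in\mathbb R^{D\times D}$. To a sequence of tokens $X=(x_1,\dots,x_L)\in(\mathbb R^D)^L$ we attach

$$
s_{li}=x_l^\top Wx_i,\qquad Z_l=\sum_{j=1}^Le^{s_{lj}},\qquad P_{li}=\frac{e^{s_{li}}}{Z_l},\qquad \bar x=\frac1L\sum_{i=1}^Lx_i .
$$

The tokens evolve by

$$
\dot x_l=V^\top\sum_{i=1}^LP_{li}\,x_i,\qquad x_l(0)=x_{l0},\qquad l=1,\dots,L. \tag{1}
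$$

The vector field is smooth and satisfies $\|\dot x_l\|\le\|V\|\max_i\|x_i\|$, so (1) has a unique solution on $[0,+\infty)$. Whenever $A=W(V^\top)^{-1}$ is mentioned, $V$ is assumed invertible, and (1) gives

$$
A\dot x_l=W\sum_{i=1}^LP_{li}\,x_i. \tag{2}
$$

## 3 Dynamical Properties of Tokens

### 3.1 Distances between Tokens

**Theorem 3.1 (Distances between Tokens; [7, Theorem 3.1]).** *For symmetric $A$ and all $l,k$, the quantity $\mathbf q_A(x_l(t)-x_k(t))$ is non-decreasing in $t$. Thus $\|x_l-x_k\|_A$ is non-decreasing if $A\succ0$ and non-increasing if $A\prec0$.*

The derivative of this quantity is twice the symmetrized relative entropy between rows $l$ and $k$ of the attention matrix $P$. The computation is in Appendix B.1.

### 3.2 Convergence Scenario

To control the tokens themselves, we compare each row of $P$ with the uniform row $(1/L,\dots,1/L)$ and then sum over the rows.

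**Proposition 3.2 (Dissipation Identity).** *The function $G(X)=\sum_{l,i}P_{li}s_{li}$ satisfies*

$$
G(X)=L\,\mathbf q_W(\bar x)+\sum_{l,i}\Big(P_{li}-\frac1L\Big)\log(LP_{li}). \tag{3}
$$

*If $W_{\rm sym}\succ0$, then $G(X)>0$ for every $X\ne0$.*

When $A\prec0$, equation (2) says that $\frac12\sum_l\|x_l\|_A^2$ has derivative $-G$. This yields the main result.

**Theorem 3.3 (Convergence Scenario).** *Let $A\prec0$ and $W_{\rm sym}\succ0$. For every initial sequence and every $l$, we have $x_l(t)\to0$ as $t\to+\infty$.*

Theorem 3.4 of [7] is the case in which $W$ is also symmetric. Proposition 3.2 and Theorem 3.3 are proved in Appendix B.2.

Intuitively, softmax favors large scores, so it removes at least as much squared norm as uniform averaging would. Uniform averaging can lengthen an individual token, since $x_l^\top W\bar x$ has no fixed sign. After summing over $l$, however, these contributions add up to $L\mathbf q_W(\bar x)\ge0$.

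**Remark 3.4 (Comparison with the Earlier Proof).** The derivative of $\mathbf q_A(x_l)$ also appears in [7, Proposition B.3]. There it is estimated one token at a time, which gives only boundedness. Convergence then requires the velocity estimate [7, Lemma B.4] and the classification of equilibria [7, Lemma B.5]. In our proof, boundedness and uniqueness of the equilibrium are by-products of $G>0$, and the velocities are never estimated.

The next two results go beyond the original theorem and are not used to prove it. Their proofs are in Appendix B.3.

**Proposition 3.5 (Role of Symmetry).** *Let $A_{\rm sym}\prec0$ and $W_{\rm sym}\succ0$. If at least one of $A$ and $W$ is symmetric, all tokens converge to zero. If neither is symmetric, all tokens may diverge, already for $D=2$.*

Hence the pattern observed numerically in [7, Remark 3.5] holds under either symmetry assumption, but not in general.

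**Proposition 3.6 (Rate of Convergence).** *Let $A\prec0$ and $W_{\rm sym}\succ0$, and suppose the initial tokens are not all equal. There are $c,C>0$, depending on the parameters and the initial sequence, such that*

$$
\frac{c}{1+t}\le\sum_{l=1}^L\|x_l(t)\|^2\le\frac{C}{1+t}\qquad\text{for all }t\ge0 .
$$

### 3.3 Divergence Scenario

**Theorem 3.7 (Divergence Scenario).** *Let $W$ be arbitrary, and let $V\mathbf n=\lambda\mathbf n$ with $\lambda>0$ and $\mathbf n\ne0$. Put $a=\min_i\mathbf n^\top x_{i0}$ and $b=\max_i\mathbf n^\top x_{i0}$. Then*

$$
a\le\mathbf n^\top e^{-tV^\top}x_l(t)\le b\qquad\text{for all }l\text{ and }t\ge0 .
$$

*If the initial tokens lie strictly on one side of $\mathbf n^\perp$, that is, if $a>0$ or $b<0$, then $\|x_l(t)\|\to+\infty$ for every $l$.*

This is [7, Theorem 3.6], except that the last assertion no longer asks all eigenvalues of $V$ to be positive. The proof, in Appendix B.4, uses only that $P(t)$ is continuous and row-stochastic.

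## 4 Beyond Plain Self-Attention: Positional Encoding

**Remark 4.1 (Absolute Encoding).** With absolute encodings $p_1,\dots,p_L$, the shifted tokens $x_l+p_l$ solve (1), as noted in [7, Section 4.1]. Therefore $x_l(t)\to-p_l$ whenever $A_{\rm sym}\prec0$, $W_{\rm sym}\succ0$, and one of $A,W$ is symmetric.

**Remark 4.2 (Rotary Encoding).** Rotary encoding changes the scores to $x_l^\top W_{li}x_i$, with position-dependent matrices $W_{li}$. The matrix $P(t)$ remains continuous and row-stochastic, so Theorem 3.7 holds with the same proof. We make no convergence claim for this model.

## 5 Conclusion

The convergence scenario follows from one comparison between softmax and uniform averaging, which makes the total squared norm a strict Lyapunov function. The argument is limited to unmasked attention with constant parameters. In particular, it relies on all rows averaging over the same tokens, so causal attention would need another idea.

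---

# Supplement

## A Related Works

**Convergence and Divergence of Tokens.** The closest works are [3] and [7]. The matrix $A$ and the use of $\mathbf q_A$ come from [7]. The interaction energy in the proof of Proposition 3.5 is the one used in [3, 7], and projecting onto an eigenvector of $V$ is also taken from those papers. What we add is the strict decrease of the summed quadratic energy, which we have not seen stated elsewhere.

**Monotonicity of Softmax.** The nonnegativity of the sum in (3) is an instance of the known monotonicity of softmax [2], or equivalently the convexity of log-sum-exp. Each row of that sum is a Jeffreys divergence [4]. In [3, Lemma 7.1] and [7, Appendix B.1], this convexity serves to compare two tokens, and our Appendix B.1 is their argument written as an identity. The passage from a strict Lyapunov function to convergence is Lyapunov's direct method [5, Chapter 4], which we write out in full.

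**Algebraic Rates.** For centered Gaussian data in the mean-field model with $W=I_D$ and $V=-I_D$, Castin et al. [1] obtain the covariance $(\Sigma_0^{-1}+2tI_D)^{-1}$. Proposition 3.6 gives the same order for finitely many tokens. Its lower bound rests on relative velocities being cubic in the spread of the tokens, which is also visible in the expansion of [6, Appendix B.3].

## B Proofs of the Dynamical Properties

### B.1 Distances between Tokens

*Proof of Theorem 3.1.* By (2) and the symmetry of $A$,

$$
\frac12\frac{d}{dt}\mathbf q_A(x_l-x_k)=\sum_i(P_{li}-P_{ki})(s_{li}-s_{ki})=\sum_i(P_{li}-P_{ki})\log\frac{P_{li}}{P_{ki}}\ge0 .
$$

The second equality holds because $s_{li}-s_{ki}=\log(P_{li}/P_{ki})+\log(Z_l/Z_k)$ and $\sum_i(P_{li}-P_{ki})=0$. ∎

### B.2 Convergence Scenario

*Proof of Proposition 3.2.* Write $P_{li}=\frac1L+(P_{li}-\frac1L)$ in the definition of $G$. The first part contributes $\frac1L\sum_{l,i}s_{li}=L\mathbf q_W(\bar x)$. In the second part, substitute $s_{li}=\log(LP_{li})+\log(Z_l/L)$. The term $\log(Z_l/L)$ drops out because $\sum_i(P_{li}-\frac1L)=0$. This proves (3).

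Let $W_{\rm sym}\succ0$. Every term in (3) is nonnegative, since $p-\frac1L$ and $\log(Lp)$ have the same sign. So $G(X)\ge0$, and equality forces $\bar x=0$ and $P_{li}=\frac1L$ for all $l,i$. In that case $s_{li}$ does not depend on $i$, and

$$
\mathbf q_W(x_l)=s_{ll}=\frac1L\sum_is_{li}=x_l^\top W\bar x=0 .
$$

Hence $x_l=0$ for every $l$. ∎

*Proof of Theorem 3.3.* Put $E(X)=\frac12\sum_l\|x_l\|_A^2$. By (2) and $A\prec0$,

$$
\frac{d}{dt}E(X(t))=-\sum_lx_l^\top A\dot x_l=-G(X(t))\le0. \tag{4}
$$

Thus $E(X(t))$ decreases to a limit $\varepsilon\ge0$. If $\varepsilon>0$, the trajectory stays in the compact set $\{\varepsilon\le E\le E(X(0))\}$, which omits the origin. By Proposition 3.2, the continuous function $G$ has a minimum $\delta>0$ there. Then $0\le E(X(t))\le E(X(0))-\delta t$ for all $t$, which is impossible. So $\varepsilon=0$, and every token tends to zero. ∎

### B.3 Symmetry and Rate

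*Proof of Proposition 3.5.* Theorem 3.3 covers symmetric $A$. Suppose instead that $W$ is symmetric, and set

$$
H(X)=\sum_{l,i}(e^{s_{li}}-1)=L^2\mathbf q_W(\bar x)+\sum_{l,i}(e^{s_{li}}-1-s_{li}).
$$

All terms on the right are nonnegative, and $H(0)=0$. The terms with $i=l$ show that $H(X)>0$ for $X\ne0$ and that $H$ has compact sublevel sets. By the symmetry of $W$ and (2),

$$
\frac{d}{dt}H=2\sum_l\dot x_l^\top W\sum_ie^{s_{li}}x_i=2\sum_lZ_l\,\mathbf q_A(\dot x_l).
$$

By (1), the right side is a continuous function of $X$. It is negative for $X\neq0$, because $\sum_lx_l^\top A\dot x_l=G(X)>0$ prevents all velocities from vanishing. The argument following (4), applied to $H$, gives $H(X(t))\to0$ and hence $X(t)\to0$.

For the last assertion, take

$$
W=\begin{pmatrix}1&-2\\2&1\end{pmatrix},\qquad
V^\top=\frac15\begin{pmatrix}3&4\\-4&3\end{pmatrix},\qquad
A=\begin{pmatrix}-1&-2\\2&-1\end{pmatrix}.
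$$

Then $AV^\top=W$, $W_{\rm sym}=I_2$ and $A_{\rm sym}=-I_2$. If every token starts at the same point $v\ne0$, the solution is $x_l(t)=e^{tV^\top}v$, whose norm is $e^{3t/5}\|v\|$. ∎

*Proof of Proposition 3.6.* For the upper bound, put $u_{li}=\log(LP_{li})$. The trajectory is bounded by (4), so there is $R$ with $|u_{li}|\le R$ and $G\le R$ along it. Keeping a single term of (3) gives

$$
LG\ge(e^{u_{li}}-1)u_{li}\ge e^{-R}u_{li}^2 .
$$

Since $s_{ll}-s_{li}=u_{ll}-u_{li}$ and $L\mathbf q_W(\bar x)\le G\le\sqrt{RG}$,

$$
\sum_l\mathbf q_W(x_l)=L\mathbf q_W(\bar x)+\frac1L\sum_{l,i}(u_{ll}-u_{li})\le\Big(\sqrt R+2L\sqrt{Le^R}\Big)\sqrt G .
$$

The left side and $E$ are both positive definite quadratic forms in $X$. Hence $G\ge\gamma E^2$ along the trajectory for some $\gamma>0$. Integrating (4) gives $E(X(t))\le\big(E(X(0))^{-1}+\gamma t\big)^{-1}$.

For the lower bound, put $\Delta=\sum_{i<j}\|x_i-x_j\|^2$. At a fixed time, let $m(v)=\sum_i\pi_i(v)x_i$, where $\pi(v)$ is the softmax of $(v^\top Wx_i)_i$. Then $\dot x_l=V^\top m(x_l)$. The Jacobian of $m$ is

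$$
\sum_i\pi_i\,(x_i-m)(x_i-m)^\top W^\top=\sum_{i<j}\pi_i\pi_j\,(x_i-x_j)(x_i-x_j)^\top W^\top,
$$

and its norm is at most $\|W\|\Delta$. Therefore $\|\dot x_i-\dot x_j\|\le\|V\|\|W\|\Delta\|x_i-x_j\|$, which gives $\dot\Delta\ge-\kappa\Delta^2$ with $\kappa=2\|V\|\|W\|$. By assumption $\Delta(0)>0$. As long as $\Delta$ stays positive, integration gives

$$
\Delta(t)\ge\big(\Delta(0)^{-1}+\kappa t\big)^{-1},
$$

and by continuity this bound holds for all $t$. Finally, $\Delta\le L\sum_l\|x_l\|^2$. ∎

### B.4 Divergence Scenario

*Proof of Theorem 3.7.* By (1), the vector $y=(\mathbf n^\top x_l)_l\in\mathbb R^L$ solves the linear system $\dot w=\lambda P(t)w$, where $P(t)$ is the attention matrix along the trajectory. So does $e^{\lambda t}\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$, because $P(t)\mathbf 1=\mathbf 1$.

This system preserves entrywise nonnegativity. Indeed, $\lambda P(t)$ has nonnegative entries, so all Picard iterates of a nonnegative initial vector are nonnegative. Applying this to $y-ae^{\lambda t}\mathbf 1$ and $be^{\lambda t}\mathbf 1-y$ gives

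$$
ae^{\lambda t}\le\mathbf n^\top x_l(t)\le be^{\lambda t}.
$$

Both claims follow, since $\mathbf n^\top e^{-tV^\top}=e^{-\lambda t}\mathbf n^\top$ and $|\mathbf n^\top x_l|\le\|\mathbf n\|\|x_l\|$. ∎
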